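# BREGMAN DOUBLE PROJECTION METHODS FOR QUASIMONOTONE VARIATIONAL INEQUALITIES WITHOUT DUAL SOLUTIONS: A CHARACTERIZATION OF QUADRICS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Convergence proofs for quasimonotone variational inequalities normally assume that the dual (Minty) problem is solvable. We determine the Bregman functions $g$ for which the double projection method can do without this assumption. We work in a reflexive Banach space of dimension at least two, with bounded feasible sets that stay away from the boundary of the domain of $g$. The function $g$ is continuously differentiable, and strongly convex with bounded gradient on these sets. If the graph of $g$ lies on a quadric, the method with slowly decreasing step sizes drives the mean square of the gap function to zero for every uniformly continuous quasimonotone mapping. For every other $g$, there is a smooth, solvable quasimonotone problem on which the iterates from suitable starting points stay away from the solution set, for all step sizes in $(0,1]$ and every line search. Corresponding results hold for the mirror-prox and Bregman proximal point methods. We also give a negative answer to the open question on the convergence of Zheng's double projection method.

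2020 *Mathematics Subject Classification.* 47J20, 47J25, 52A10, 65K15.

*Key words and phrases.* Bregman distance, double projection method, Minty variational inequality, quadric, quasimonotone mapping.

## 1. INTRODUCTION

Let $E$ be a real reflexive Banach space with dual $E^*$. A mapping $T:E\to E^*$ is called

1. *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;
3. *quasimonotone* if $\langle Tx,y-x\rangle>0$ implies $\langle Ty,y-x\rangle\ge0$.

**Remark 1.1.** Each property implies the next. Put $H(x)=\{z\in E:\langle Tx,z-x\rangle\le0\}$. Then $T$ is quasimonotone exactly when every pair $x,y$ satisfies $y\in H(x)$ or $x\in H(y)$.

For a nonempty closed convex set $C\subset E$, the solution sets of the variational inequality and of its dual, or Minty, problem are

$$VI(C,T)=\{x\in C:\langle Tx,z-x\rangle\ge0\ \text{ for all } z\in C\},$$

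$$DVI(C,T)=\{x\in C:\langle Tz,z-x\rangle\ge0\ \text{ for all } z\in C\}.$$

If $T$ is continuous, then $DVI(C,T)\subset VI(C,T)$. For bounded $C$ we measure the error at $x\in C$ by

$$\operatorname{Gap}(x)=\sup_{z\in C}\langle Tx,x-z\rangle,$$

which is nonnegative and vanishes exactly on $VI(C,T)$. A continuous quasimonotone problem on a bounded set always has a solution (Aussel and Hadjisavvas [2]), but its dual may have none (Konnov [9]).

Two basic algorithms in Euclidean space start from the trial point $y_k=P_C(x_k-\beta_kTx_k)$. Korpelevich's extragradient method [10] continues with

$$x_{k+1}=P_C(x_k-\beta_kTy_k).\tag{1.1}$$

The double projection method of Solodov and Svaiter [16] chooses $d_k\in[x_k,y_k]$ by a line search and continues with

$$x_{k+1}=P_{C\cap H(d_k)}(x_k).\tag{1.2}$$

Replacing the squared distance by the Bregman distance of a convex function $g$ turns (1.1) into Nemirovski's mirror-prox method [13]. It turns (1.2) into the method that Zheng [20] studied in reflexive Banach spaces.

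Beyond the pseudomonotone case, these methods are analysed by showing that the distance to a dual solution decreases. Such a solution is assumed by Ye and He [19], Dang and Lan [7], Liu and Yang [11], and Wang, Liu and Yang [18], and in the polynomial-time result of Anagnostides et al. [1]. Huang and Zhang [8] replace it by other conditions of Minty type. When a dual solution exists, this descent argument works for any Bregman function.

Mapharing, Zegeye and Boikanyo [12] extended Zheng's method to split equality problems, again assuming a dual solution. They reported a gap in Zheng's proof. They left open whether his method converges when $T$ is uniformly continuous and quasimonotone and only $VI(C,T)\ne\emptyset$ is known. This leads to two questions.

1. *Does the double projection method converge under these assumptions?*
2. *For which Bregman functions can a choice of step sizes make dual solutions unnecessary?*

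The answer to the first question is no (Corollary 4.3). Our main result, Theorem 3.9, answers the second. Suppose that $\dim E\ge2$, that $g$ satisfies the regularity conditions $(H_1)$ and $(H_2)$ below, and that feasible sets are bounded and stay away from the boundary of the domain of $g$. Then steps in $(0,1]$ can make the gap arbitrarily small, on every uniformly continuous quasimonotone problem and from every starting point, **if and only if the graph of $g$ lies on a quadric**.

Thus the functions $\frac12\|x\|^2$, $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$ succeed in Hilbert spaces. The entropy fails, and so do the powers of the $L_p$ norm for $p\ne2$. If $E$ is not isomorphic to a Hilbert space, every $g$ satisfying $(H_1)$ and $(H_2)$ fails. Success here means that the gap tends to zero in mean square. The whole sequence of iterates need not converge (Example 5.3).

Other failures of Bregman methods are known. Bolte and Pauwels [4] construct a special Legendre function for which mirror descent does not converge, and Chen, Li and So [5] study trapping near the boundary of the domain. The failure found here is permanent, takes place in the interior of the domain, and occurs for every function whose graph is not on a quadric.

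For sufficiency, we compare the sequence with itself along a path of index pairs, in place of comparing it with a solution. Two-index comparisons go back to Crandall and Liggett [6]. For necessity, we show that a trap exists unless all small plane sections of the graph of a conjugate function are centrally symmetric. That central sections characterize quadrics is a classical principle of Brunn and Blaschke; see Solomon [17] for its history and a $C^2$ theorem. We prove the local $C^1$ version that we need.

Section 2 collects the tools. Section 3 contains the algorithm and the classification. Section 4 treats related algorithms and the open question, Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES

Let $U\subset E$ be nonempty, open and convex, and let $g:U\to\mathbb R$ be strictly convex and continuously Fréchet differentiable. The *Bregman distance*

$$D(x,y)=g(x)-g(y)-\langle\nabla g(y),x-y\rangle$$

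is positive for $x\ne y$ and satisfies

$$D(z,y)+D(y,x)-D(z,x)=\langle\nabla g(x)-\nabla g(y),z-y\rangle.\tag{2.1}$$

We call $g$ *strongly coercive* if $U=E$ and $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

**Definition 2.1.** A set $C\subset U$ is *admissible* if it is nonempty, closed, bounded and convex and, when $U\neq E$, has positive distance from $E\setminus U$. For such a set, $x\in U$ and $w\in E^*$, put

$$Q_C(x,w)=\operatorname*{argmin}_{z\in C}\{\langle w,z\rangle+D(z,x)\},\qquad \Pi_C^g(x)=Q_C(x,0).$$

The minimizer $y=Q_C(x,w)$ exists by weak compactness, is unique, and is characterized by

$$\langle w+\nabla g(y)-\nabla g(x),z-y\rangle\ge0\quad\text{for all }z\in C.\tag{2.2}$$

If $x\in C$, comparing the values of the objective at $y$ and $x$ gives

$$D(y,x)\le\langle w,x-y\rangle.\tag{2.3}$$

Put $Z=\mathbb R\times E\times\mathbb R$ and

$$X(x)=(1,x,g(x))\in Z,\qquad Y(y)=\big(\langle\nabla g(y),y\rangle-g(y),\,-\nabla g(y),\,1\big)\in Z^*.$$

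Then $\langle Y(y),X(x)\rangle=D(x,y)$. The set $X(U)$ spans $Z$ algebraically. Indeed, a second difference of $X$ is a nonzero multiple of $(0,0,1)$, and first differences then give all the vectors $(0,v,0)$.

**Definition 2.2.** We call $g$ a *quadric function* if a nonzero continuous polynomial of degree at most two on $E\times\mathbb R$ vanishes on the graph of $g$. Equivalently, there is a nonzero bounded symmetric linear map $B:Z\to Z^*$ such that $\langle BX(x),X(x)\rangle=0$ for all $x\in U$.

In the rest of this section $E=\mathbb R^2$, with the Euclidean norm $|\cdot|$. The continuous injection $\nabla g$ is a homeomorphism of $U$ onto an open set $U^*$. The conjugate $f(\xi)=\sup_{x\in U}\{\langle\xi,x\rangle-g(x)\}$ is closed and convex, and it is $C^1$ on $U^*$ with $\nabla f=(\nabla g)^{-1}$. For $x,a\in U$ and $r>0$, write

$$\xi_x=\nabla g(x),\qquad F_a(\xi)=f(\xi)+g(a)-\langle\xi,a\rangle,\qquad S(a,r)=\{\xi\in\mathbb R^2:F_a(\xi)\le r\}.$$

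Then

$$F_a(\xi_x)=D(a,x),\qquad \nabla F_a(\xi_x)=x-a.\tag{2.4}$$

We call $S(a,r)$ a *small section* if it lies in $\nabla g(\operatorname{int}C)$ for some closed disc $C\subset U$ centred at $a$. A small section is a compact convex set with $\xi_a$ in its interior. Its boundary is the $C^1$ curve $\{F_a=r\}$, with outer normal $x-a$ at $\xi_x$. The boundary contains no segment, because $\nabla f$ is injective.

**Lemma 2.3.** *Let $o\in U$. If $a$ is close enough to $o$ and $r$ is small enough, then $S(a,r)$ is a small section.*

*Proof.* Choose $R>0$ with $\{|x-o|\le2R\}\subset U$, and a closed disc $\Delta$ centred at $\xi_o$ inside $\nabla g(\{|x-o|<R/2\})$. The function $F_o$ is positive on $\partial\Delta$. Hence, for $a$ near $o$ and small $r$, we have $|a-o|<R/2$, $\xi_a\in\Delta$, and $F_a>r$ on $\partial\Delta$. The convex set $S(a,r)$ contains $\xi_a$ and misses $\partial\Delta$. It therefore lies in $\Delta\subset\nabla g(\{|x-a|<R\})$. $\square$

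**Lemma 2.4** (Alexandrov; see [14, Chapter 13]). *The gradient of a differentiable convex function on an open convex subset of $\mathbb R^2$ is differentiable almost everywhere, with symmetric derivative.*

**Lemma 2.5** (Minkowski; see [15, Section 8.1]). *A planar convex body is determined up to translation by the image of the arc length measure on its boundary under the outer unit normal map.*

## 3. MAIN RESULTS

We use the following conditions.

- $(H_1)$ $E$ is a real reflexive Banach space, $U\subset E$ is nonempty, open and convex, and $g:U\to\mathbb R$ is strictly convex and continuously Fréchet differentiable.
- $(H_2)$ On each admissible set $C$, the gradient $\nabla g$ is bounded, and there is $\mu>0$ with $D(x,y)\ge\mu\|x-y\|^2$ for all $x,y\in C$.
- $(H_3)$ $C$ is admissible, and $T:E\to E^*$ is quasimonotone and uniformly continuous on $C$.

The Bregman functions of [12] satisfy $(H_1)$ and $(H_2)$ and are strongly coercive.

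**Algorithm 3.1.** Choose $x_0\in C$, parameters $\gamma,\sigma\in(0,1)$ and step sizes $\beta_k\in(0,1]$. Set $k=0$.

**Step 1:** Compute $y_k=Q_C(x_k,\beta_kTx_k)$.

**Step 2:** Let $m_k$ be the least integer $m\ge0$ for which $d=x_k+\gamma^m(y_k-x_k)$ satisfies

$$\beta_k\langle Tx_k-Td,x_k-y_k\rangle\le\sigma D(y_k,x_k).\tag{3.1}$$

Call this point $d_k$.

**Step 3:** Compute $x_{k+1}=\Pi^g_{C\cap H(d_k)}(x_k)$.

**Step 4:** Increase $k$ by one and return to Step 1.

**Remark 3.1.** The search ends by continuity of $T$, and $C\cap H(d_k)$ contains $d_k$, so the algorithm is well defined. For $\beta_k=1$ it is Zheng's method as stated in [12]. In general, iteration $k$ is Zheng's iteration for the mapping $\beta_kT$. The variant in [12] omits the factor $\beta_k$ in (3.1). Theorem 3.5 concerns the rule (3.1), while Theorem 3.8 holds for every rule.

A symmetric Bregman distance is known to come from a quadratic function (see [3]). Quadric functions correspond to symmetry up to a weight. Condition (ii) below has the form of Kolmogorov's criterion for reversible Markov chains.

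**Lemma 3.2.** *Assume $(H_1)$. The following are equivalent.*

(i) *$g$ is a quadric function.*

(ii) *For all $x,y,z\in U$,*

$$D(x,y)D(y,z)D(z,x)=D(y,x)D(z,y)D(x,z).\tag{3.2}$$

(iii) *There is a function $\rho:U\to(0,\infty)$ such that*

$$\rho(y)D(x,y)=\rho(x)D(y,x)\quad\text{for all }x,y\in U.\tag{3.3}$$

*In this case the map $B$ of Definition 2.2 is unique up to a scalar factor, and can be normalized so that $BX=\rho Y$ on $U$.*

*Proof.* Clearly (iii) implies (ii). Given (ii), fix $o\in U$ and put $\rho(o)=1$ and $\rho(x)=D(x,o)/D(o,x)$ for $x\ne o$. This function satisfies (3.3).

Assume (iii), and define $B\big(\sum c_iX(y_i)\big)=\sum c_i\rho(y_i)Y(y_i)$ for finite sums. By (3.3),

$$\Big\langle\sum c_i\rho(y_i)Y(y_i),X(x)\Big\rangle=\rho(x)\Big\langle Y(x),\sum c_iX(y_i)\Big\rangle.$$

Since $X(U)$ spans $Z$, the map $B$ is well defined on $Z$, symmetric and nonzero. It is bounded by the closed graph theorem. Also $\langle BX(x),X(x)\rangle=\rho(x)D(x,x)=0$. This proves (i).

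Assume (i), with any $B$ as in Definition 2.2. Differentiating $\langle BX,X\rangle=0$ shows that $BX(y)$ annihilates every vector $(0,v,\langle\nabla g(y),v\rangle)$. It also annihilates $X(y)$. Together these vectors span $\ker Y(y)$, so $BX(y)=\lambda(y)Y(y)$ for a scalar $\lambda(y)$. By symmetry of $B$, the function $\lambda$ satisfies (3.3). It is not identically zero, so (3.3) shows that it never vanishes and has constant sign. This proves (iii).

Finally, (3.3) determines $\lambda$ up to a factor, and $\lambda$ determines $B$. $\square$

**Lemma 3.3.** *Assume $(H_1)$ and let $g$ be a quadric function.*

(a) *$g$ is of class $C^\infty$.*

(b) *If $E=\mathbb R$, then $\rho^3g''$ is a positive constant.*

(c) *If $(H_2)$ holds, then on each admissible set $\rho$ and $1/\rho$ are bounded and $\nabla g$ is Lipschitz.*

*Proof.* (a) We have $Y=BX/\rho$, and $\rho$ is the last component of $BX$. So if $g$ is $C^m$, then $\nabla g$ is $C^m$.

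(b) Direct calculation gives $\det(X,X',X'')=g''$ and $\det(Y,Y',Y'')=(g'')^2$. Hence $BX=\rho Y$ yields $(\det B)g''=\rho^3(g'')^2$. By strict convexity, $g''>0$ on a dense set. By continuity, $\rho^3g''=\det B>0$ everywhere.

(c) Let $C$ be admissible. We may assume that it contains two distinct points $z_1,z_2$. Since $\nabla g$ is bounded on $C$, the maps $X$, $BX$ and $\rho$ are bounded and Lipschitz there, and $D$ is bounded on $C\times C$. Every $y\in C$ has distance at least $\|z_1-z_2\|/2$ from some $z_i$. Thus

$$\rho(y)=\rho(z_i)\frac{D(y,z_i)}{D(z_i,y)}$$

is bounded below by a positive constant. It follows that $Y=BX/\rho$ is Lipschitz on $C$. $\square$

The next lemma replaces the usual descent inequality at a dual solution.

**Lemma 3.4.** *Assume $(H_1)$ and $(H_2)$. Let $g$ be a quadric function, $C$ admissible and $T$ quasimonotone. Let $x_p,\dots,x_q$ and $d_p,\dots,d_{q-1}$ be points of $C$, and put $s_k=\|x_{k+1}-x_k\|$. Suppose that $\varepsilon\ge0$ and that, for $p\le k<q$, we have $\|x_{k+1}-d_k\|\le\varepsilon$ and*

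$$\langle\nabla g(x_k)-\nabla g(x_{k+1}),z-x_{k+1}\rangle\le\varepsilon(s_k+\varepsilon)\quad\text{for all }z\in C\cap H(d_k).\tag{3.4}$$

*Then*

$$\sum_{k=p}^{q-1}s_k^2\le K\big(1+(q-p)\varepsilon^2\big),$$

*where $K$ depends only on $g$ and $C$.*

*Proof.* By Lemmas 3.2 and 3.3, the function $\Phi(x,y)=D(x,y)/\rho(x)$ is symmetric and bounded on $C\times C$. Let $L$ be a Lipschitz constant of $\nabla g$ on $C$.

Let $p\le i,j<q$ and suppose that $d_j\in H(d_i)$. By (2.1), and by (3.4) with $k=i$ and $z=d_j$,

$$
\begin{aligned}
D(x_{j+1},x_i)-D(x_{j+1},x_{i+1})
&=D(x_{i+1},x_i)-\langle\nabla g(x_i)-\nabla g(x_{i+1}),x_{j+1}-x_{i+1}\rangle\\
&\ge\mu s_i^2-\varepsilon(s_i+\varepsilon)-Ls_i\varepsilon\\
&\ge\frac\mu2s_i^2-\Big(1+\frac{(L+1)^2}{2\mu}\Big)\varepsilon^2.
\end{aligned}
$$

Divide by $\rho(x_{j+1})$ and use the symmetry of $\Phi$. This gives

$$\Phi(x_i,x_{j+1})-\Phi(x_{i+1},x_{j+1})\ge c_1s_i^2-c_2\varepsilon^2,\tag{3.5}$$

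where $c_1,c_2>0$ depend only on $g$ and $C$. If $d_j\notin H(d_i)$, then $d_i\in H(d_j)$ by Remark 1.1, and the same argument gives

$$\Phi(x_{i+1},x_j)-\Phi(x_{i+1},x_{j+1})\ge c_1s_j^2-c_2\varepsilon^2.\tag{3.6}$$

Now construct a path of index pairs starting at $(q,q)$. From $(i+1,j+1)$, move to $(i,j+1)$ if $d_j\in H(d_i)$, and to $(i+1,j)$ otherwise. Stop when one coordinate equals $p$. There are at most $2(q-p)$ moves, and the coordinate that reaches $p$ has made each of the transitions $k+1\to k$ with $p\le k<q$. Summing (3.5) and (3.6) along the path gives

$$c_1\sum_{k=p}^{q-1}s_k^2\le\sup_{C\times C}\Phi+2c_2(q-p)\varepsilon^2.\qquad\square$$

**Theorem 3.5.** *Assume $(H_1)$–$(H_3)$ and let $g$ be a quadric function. Let $M=\sup_C\|T\|$, let $\omega$ be the modulus of continuity of $T$ on $C$, and put $\omega_k=\omega(M\beta_k/\mu)$. There is a constant $K$, depending only on $g,C,M,\sigma$, such that Algorithm 3.1 satisfies*

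$$\sum_{k=p}^{q-1}\beta_k^2\operatorname{Gap}(x_k)^2\le K\Big(1+(q-p)\max_{p\le k<q}\beta_k^2\omega_k^2\Big)\quad\text{for all }0\le p<q.\tag{3.7}$$

*In particular, if $\beta_k=(k+1)^{-\nu}$ with $0<\nu<1/2$, then*

$$\lim_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\operatorname{Gap}(x_k)^2=0.\tag{3.8}$$

*If moreover $T$ is Lipschitz on $C$ and $\nu=1/4$, then $\min_{k<N}\operatorname{Gap}(x_k)=O(N^{-1/4})$.*

*Proof.* A uniformly continuous mapping on a bounded convex set is bounded, so $M<\infty$. Let $L$ and $s_k$ be as above. By (2.3), $\|x_k-y_k\|\le M\beta_k/\mu$, and hence $\|Tx_k-Ty_k\|\le\omega_k$. We claim that

$$\|x_{k+1}-d_k\|\le c\beta_k\omega_k,\qquad \|x_k-y_k\|\le s_k+c\beta_k\omega_k,\tag{3.9}$$

where $c$ depends only on $\mu,L,\sigma$.

*Case 1: $m_k=0$.* Here $d_k=y_k\in C\cap H(y_k)$. Applying (2.2) to Steps 1 and 3 gives

$$\langle\beta_kTx_k+\nabla g(y_k)-\nabla g(x_k),x_{k+1}-y_k\rangle\ge0,$$

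$$\langle\nabla g(x_{k+1})-\nabla g(x_k),y_k-x_{k+1}\rangle\ge0.$$

Add these inequalities and use $\langle Ty_k,x_{k+1}-y_k\rangle\le0$. We obtain

$$2\mu\|x_{k+1}-y_k\|^2\le\beta_k\langle Tx_k-Ty_k,x_{k+1}-y_k\rangle.$$

Thus $\|x_{k+1}-y_k\|\le\beta_k\omega_k/(2\mu)$, which gives (3.9).

*Case 2: $m_k>0$.* Since (3.1) fails at $d=y_k$, we have $\|x_k-y_k\|\le\beta_k\omega_k/(\sigma\mu)$. Moreover,

$$\mu s_k^2\le D(x_{k+1},x_k)\le D(d_k,x_k)\le L\|x_k-y_k\|^2.$$

As $\|x_{k+1}-d_k\|\le s_k+\|x_k-y_k\|$, we again get (3.9).

Next, (2.2) shows that for $z\in C$,

$$
\begin{aligned}
\beta_k\langle Tx_k,x_k-z\rangle&\le\beta_k\langle Tx_k,x_k-y_k\rangle+\langle\nabla g(y_k)-\nabla g(x_k),z-y_k\rangle\\
&\le(M+L\operatorname{diam}C)\|x_k-y_k\|.
\end{aligned}\tag{3.10}
$$

By Step 3, the left side of (3.4) is nonpositive. So Lemma 3.4 applies with $\varepsilon=c\max_{p\le k<q}\beta_k\omega_k$. Together with (3.9) and (3.10), it gives (3.7).

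For $\beta_k=(k+1)^{-\nu}$, take $p=N$ and $q=2N$ to obtain

$$\frac1N\sum_{k=N}^{2N-1}\operatorname{Gap}(x_k)^2\le2K\big(N^{2\nu-1}+\omega_N^2\big).$$

The right side tends to zero, and summing over dyadic blocks proves (3.8). If $T$ is Lipschitz and $\nu=1/4$, the right side is $O(N^{-1/2})$. $\square$

We turn to the converse.

**Lemma 3.6.** *Assume $(H_1)$ with $E=\mathbb R^2$. If every small section is centrally symmetric, then $g$ is a quadric function.*

*Proof.* For $x\ne y$ put $\Lambda(x,y)=D(x,y)/D(y,x)$. Fix $o\in U$ and a small open disc $W\subset U$ centred at $o$.

*Step 1: an asymptotic formula for $\Lambda$.* Let $x,y\in W$ be distinct. The function $a\mapsto D(a,x)-D(a,y)$ changes sign between $x$ and $y$. So there is a point $a$ in the open segment $(x,y)$ with $D(a,x)=D(a,y)=:r>0$. By Lemma 2.3, we may take $W$ so small that $S(a,r)$ is a small section for all such pairs.

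By (2.4), the points $\xi_x$ and $\xi_y$ lie on the boundary of $S(a,r)$ and have opposite outer normals. The section is strictly convex, so its central symmetry exchanges these two points. The symmetry is therefore $\zeta\mapsto\xi_x+\xi_y-\zeta$.

Let $w$ be a unit vector orthogonal to $x-y$, and put

$$\psi_x(t)=F_x(\xi_x+tw),\qquad\Psi_x(t)=\psi_x(t)+\psi_x(-t).$$

Define $\psi_y$ and $\Psi_y$ in the same way. These functions are positive for small $t\ne0$. Since $w\perp x-a$, we have $F_a(\xi_x+tw)=r+\psi_x(t)$. By (2.1) and (2.4),

$$\langle\nabla F_a(\xi_x),\xi_y-\xi_x\rangle=-D(x,y)\ne0.$$

The implicit function theorem gives a function $s(t)$, tending to $0$ with $t$, such that $\xi_x+tw+s(t)(\xi_y-\xi_x)$ lies on $\{F_a=r\}$. By the mean value theorem,

$$\psi_x(t)=s(t)\big(D(x,y)+o(1)\big).$$

The reflected point $\xi_y-tw+s(t)(\xi_x-\xi_y)$ also lies on $\{F_a=r\}$. The same calculation at $\xi_y$ gives

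$$\psi_y(-t)=s(t)\big(D(y,x)+o(1)\big).$$

Using both signs of $t$, we conclude that

$$\Lambda(x,y)=\lim_{t\to0}\frac{\Psi_x(t)}{\Psi_y(t)}.\tag{3.11}$$

*Step 2: collinear triples.* For three distinct collinear points of $W$, the same $w$ serves for all three pairs. Multiplying the limits (3.11) gives (3.2). By Lemma 3.2, the restriction of $g$ to each chord of $W$ is a quadric function of one variable. Let $v$ be a unit vector along the chord through $x$ and $y$. By Lemma 3.3(a), (b) and (3.3), the second derivative $\partial_v^2g$ along the chord exists, is positive, and satisfies

$$\frac{\partial_v^2g(x)}{\partial_v^2g(y)}=\Lambda(x,y)^{-3}.\tag{3.12}$$

*Step 3: arbitrary triples.* By Lemma 2.4, there is a dense set of points $x\in W$ at which $\nabla g$ has a symmetric derivative $G_x$. By Step 2, $\langle G_xv,v\rangle=\partial_v^2g(x)>0$ for every unit vector $v$. Hence $G_x$ is invertible, and the continuous inverse $\nabla f$ has derivative $G_x^{-1}$ at $\xi_x$. For orthonormal $v,w$ this gives

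$$\lim_{t\to0}\frac{\Psi_x(t)}{t^2}=\langle G_x^{-1}w,w\rangle=\frac{\langle G_xv,v\rangle}{\det G_x}.$$

For two distinct points $x,y$ of this dense set, (3.11) and (3.12) now yield

$$\Lambda(x,y)^4=\frac{\det G_y}{\det G_x}.$$

The right side does not involve the direction $v$. Therefore (3.2) holds for a dense set of triples in $W$, and by continuity for all of them.

By Lemma 3.2, the graph of $g$ over $W$ lies on a quadric. By the uniqueness statement of that lemma, the maps $B$ belonging to overlapping discs are proportional. Since $U$ is connected, one quadric contains the whole graph. $\square$

We now turn an asymmetric section into a trap.

**Lemma 3.7.** *Assume $(H_1)$ with $E=\mathbb R^2$, and suppose that some small section is not centrally symmetric. Then there are a closed disc $C\subset U$, a Lipschitz quasimonotone $C^\infty$ mapping $T_0:\mathbb R^2\to\mathbb R^2$ with $|T_0|\le1$, a compact set $\Omega\subset C$ with nonempty interior, and a number $\kappa>0$ with the following properties.*

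(a) *$VI(C,T_0)$ is nonempty and disjoint from $\Omega$.*

(b) *Let $x\in\Omega$, and let $d,x^+\in C$ be within distance $\kappa$ of $x$. Suppose that either $x^+\in\partial C$, or $\nabla g(x^+)=\nabla g(x)-\lambda T_0d$ for some $\lambda\ge0$. Then $x^+\in\Omega$.*

*Proof.* After a translation, the section is $S=S(0,r)\subset\nabla g(\operatorname{int}C)$, where $C=\{|x|\le R\}\subset U$. Let $\Gamma=\partial S$. Put

$$e(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad n(\vartheta)=(-\sin\vartheta,\cos\vartheta),$$

and let $\theta(x)$ be the polar angle of $x\ne0$. At $\xi_x\in\Gamma$, the outer unit normal is $e(\theta(x))$ and the counterclockwise unit tangent is $n(\theta(x))$.

*Step 1: using the asymmetry.* By Lemma 2.5, the image of arc length on $\Gamma$ under $\xi_x\mapsto\theta(x)$ is not invariant under the shift by $\pi$. Otherwise $-S$ would be a translate of $S$. Hence one of its odd Fourier coefficients is nonzero. So there is a real trigonometric polynomial $h$ with

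$$h(\vartheta+\pi)=-h(\vartheta)$$

such that $h(\theta(x))$ has mean value $2$ over $\Gamma$ with respect to arc length.

The continuous function $h(\theta(x))-2$ has mean zero, so it is the arc length derivative of a $C^1$ function $u$ on $\Gamma$. Extend $u$ to be constant on rays from the interior point $\nabla g(0)$, and cut it off near that point. Since $\Gamma$ is $C^1$ and transverse to these rays, this gives a bounded function $u\in C^1(\mathbb R^2)$. The continuous function

$$b(x,\vartheta)=h(\vartheta)-\langle\nabla u(\xi_x),n(\vartheta)\rangle$$

then satisfies $b(x,\theta(x))=2$ whenever $D(0,x)=r$.

By compactness, there is $\eta\in(0,r)$ such that the set

$$A=\{x\in C:|D(0,x)-r|\le\eta\}$$

lies in $\operatorname{int}C$ and $b(x,\theta(x))\ge3/2$ on $A$. Choose $\delta\in(0,R/4)$ such that $D(0,x)<r-\eta$ for $|x|\le4\delta$.

*Step 2: the mapping.* Let $\varepsilon>0$ be small. For $|x|>\delta$ consider the equation

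$$\Theta=\theta(x)+\arcsin\frac{\varepsilon h(\Theta)}{|x|}.$$

Its right side is a contraction in $\Theta$. The solution $\Theta(x)$ is well defined modulo $2\pi$, is smooth with bounded derivative, and tends uniformly to $\theta(x)$ as $\varepsilon\to0$. The equation says that

$$x=t\,e(\Theta)-\varepsilon h(\Theta)\,n(\Theta),\qquad t=\sqrt{|x|^2-\varepsilon^2h(\Theta)^2}\ge\delta/2.\tag{3.13}$$

Take a smooth function $\chi:[0,\infty)\to[0,1]$ that vanishes exactly on $[0,2\delta]$ and equals $1$ on $[3\delta,\infty)$. Define

$$T_0x=\chi(|x|)\,n(\Theta(x)),$$

with $T_0x=0$ for $|x|\le\delta$. This mapping is smooth and Lipschitz.

To prove quasimonotonicity, it suffices to consider points $x,x'$ of norm greater than $2\delta$. Let their parameters in (3.13) be $(t,\Theta)$ and $(t',\Theta')$, and put $\alpha=\Theta'-\Theta$. Then

$$\langle n(\Theta),x'-x\rangle=t'\sin\alpha-\varepsilon\big[h(\Theta+\alpha)\cos\alpha-h(\Theta)\big].$$

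The bracket is Lipschitz in $\alpha$, uniformly in $\Theta$, and vanishes for $\alpha\in\pi\mathbb Z$. So its absolute value is at most $c_h|\sin\alpha|$, where $c_h$ depends only on $h$. If $\varepsilon c_h<\delta/2$, then $\langle n(\Theta),x'-x\rangle$ has the sign of $\sin\alpha$, and vanishes when $\sin\alpha$ does. Exchanging the two points shows the same for $\langle n(\Theta'),x'-x\rangle$. Thus $T_0$ is quasimonotone.

An interior solution of the variational inequality is a zero of $T_0$. At a boundary solution, $T_0x$ would be parallel to $x$, which (3.13) excludes. Hence $VI(C,T_0)=\{|x|\le2\delta\}$.

*Step 3: the trap.* Decrease $\varepsilon$ so that $\varepsilon\sup|u|<\eta/2$ and $b(x,\Theta(x))\ge1$ on $A$. Put

$$V=F_0+\varepsilon u,\qquad\Omega=\{x\in C:V(\xi_x)\ge r\}.$$

On $\Omega$ we have $D(0,x)>r-\eta/2$, and hence $|x|>4\delta$. This proves (a). On $\partial C$ we have $D(0,x)>r+\eta$, so $\Omega$ contains a neighbourhood of $\partial C$ in $C$.

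For $x\in A$, (2.4) and (3.13) give

$$-\langle\nabla V(\xi_x),T_0x\rangle=-\langle x+\varepsilon\nabla u(\xi_x),n(\Theta(x))\rangle=\varepsilon\,b(x,\Theta(x))\ge\varepsilon.\tag{3.14}$$

Let $x,d,x^+$ be as in (b). If $x\notin A$, then $D(0,x)>r+\eta$, so $V(\xi_x)>r+\eta/2$. Uniform continuity of $V\circ\nabla g$ on $C$ gives $x^+\in\Omega$ when $\kappa$ is small.

Suppose that $x\in A$. Since $A$ is a compact subset of $\operatorname{int}C$, a sufficiently small $\kappa$, independent of $x$, ensures three things: $x^+\in\operatorname{int}C$; the segment $[\xi_x,\xi_{x^+}]$ lies in $U^*$; and, by (3.14), $-\langle\nabla V(\zeta),T_0d\rangle\ge\varepsilon/2$ for every $\zeta$ on this segment. Then $\xi_{x^+}=\xi_x-\lambda T_0d$ with $\lambda\ge0$. Integrating along the segment gives $V(\xi_{x^+})\ge V(\xi_x)\ge r$. $\square$

For $g=\frac12|\cdot|^2$, the outer orbits of a field of this form are closed curves of constant width, as in Euler's construction of such curves as involutes. The asymmetry of $S$ is what makes the orbits drift outward.

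**Theorem 3.8.** *Assume $(H_1)$ and $\dim E\ge2$, and suppose that $g$ is not a quadric function. Then there are*

- *a two-dimensional compact convex set $C\subset U$,*
- *a quasimonotone mapping $T:E\to E^*$ that is Lipschitz, $C^\infty$ and weak-to-norm continuous, with $VI(C,T)\ne\emptyset$, and*
- *a compact set $\Omega\subset C\setminus VI(C,T)$ with nonempty interior relative to $C$,*

*such that every run of Algorithm 3.1 starting in $\Omega$ stays in $\Omega$. This holds for all $\beta_k\in(0,1]$, and with Step 2 replaced by any choice of $d_k\in[x_k,y_k]$. In particular, both $\operatorname{Gap}(x_k)$ and $\operatorname{dist}(x_k,VI(C,T))$ are bounded away from zero.*

*Proof.* By Lemma 3.2, (3.2) fails for some triple. Choose an affine plane $z_0+\iota(\mathbb R^2)$ containing this triple, where $\iota:\mathbb R^2\to E$ is linear and injective. The function $x\mapsto g(z_0+\iota x)$ is not a quadric function. By Lemma 3.6, it satisfies the hypothesis of Lemma 3.7. We first work in $\mathbb R^2$ with this function and the objects $C,T_0,\Omega,\kappa$ of that lemma.

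By compactness and strict convexity, there is $\tau>0$ such that

$$x,z\in C\ \text{ and }\ D(z,x)\le\tau\operatorname{diam}C\quad\Longrightarrow\quad|z-x|\le\kappa.\tag{3.15}$$

Run the algorithm with $\tau T_0$. By the definition of the projection, convexity of $D(\cdot,x_k)$ and (2.3),

$$D(x_{k+1},x_k)\le D(d_k,x_k)\le D(y_k,x_k)\le\tau\operatorname{diam}C.$$

So $d_k$ and $x_{k+1}$ are within distance $\kappa$ of $x_k$. If $x_{k+1}\in\operatorname{int}C$, it is a local minimizer of $D(\cdot,x_k)$ on $H(d_k)$. In that case $\nabla g(x_{k+1})=\nabla g(x_k)-\lambda T_0d_k$ for some $\lambda\ge0$. Lemma 3.7(b) now shows that $\Omega$ is invariant.

To return to $E$, choose a bounded linear map $P:E\to\mathbb R^2$ with $P\iota=I$, and put

$$Tz=\tau P^*T_0\big(P(z-z_0)\big).\tag{3.16}$$

This mapping is quasimonotone and has the stated regularity. Moreover, $\langle T(z_0+\iota x),\iota v\rangle=\tau\langle T_0x,v\rangle$ for all $x,v\in\mathbb R^2$. Hence the problem and the iteration on $z_0+\iota C$ coincide with the planar ones. The last assertion follows from compactness of $\Omega$. $\square$

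**Theorem 3.9.** *Assume $(H_1)$, $(H_2)$ and $\dim E\ge2$. Fix $\gamma,\sigma\in(0,1)$ and $\nu\in(0,1/2)$. The following are equivalent.*

(i) *The graph of $g$ lies on a quadric, in the sense of Definition 2.2.*

(ii) *The Bregman distance of $g$ satisfies (3.2).*

(iii) *For all $C,T$ satisfying $(H_3)$ and all $x_0\in C$, Algorithm 3.1 with $\beta_k=(k+1)^{-\nu}$ satisfies (3.8).*

(iv) *For every admissible $C$, every Lipschitz quasimonotone $T$ with $VI(C,T)\ne\emptyset$ and every $x_0\in C$, some choice of $\beta_k\in(0,1]$ in Algorithm 3.1 gives $\inf_k\operatorname{Gap}(x_k)=0$.*

*Proof.* Lemma 3.2 gives (i)$\Leftrightarrow$(ii), and Theorem 3.5 gives (i)$\Rightarrow$(iii). Clearly (iii) implies (iv). Theorem 3.8 gives (iv)$\Rightarrow$(i). $\square$

**Corollary 3.10.** *Assume $(H_1)$.*

(a) *A strongly coercive $g$ is a quadric function if and only if it is a polynomial of degree two.*

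(b) *If $(H_2)$ holds and $E$ is not isomorphic to a Hilbert space, then the conclusion of Theorem 3.8 holds.*

*Proof.* (a) Suppose that $cg^2+(\ell+b)g+q=0$ is a nontrivial relation, with $\ell\in E^*$, $b,c\in\mathbb R$ and $q$ of degree at most two. Dividing by $g^2$ and letting $\|x\|\to\infty$ gives $c=0$. If $\ell(v)\ne0$, then $g(tv)=O(|t|)$ as $|t|\to\infty$, contrary to strong coercivity. Thus $\ell=0$, $b\ne0$ and $g=-q/b$. The converse is clear.

(b) A quadric function is smooth by Lemma 3.3(a). By $(H_2)$, its second derivative at a point would be a bounded, symmetric and coercive bilinear form on $E$. This form would define an equivalent Hilbert norm. So $g$ is not a quadric function. $\square$

**Corollary 3.11.** *Assume $(H_1)$–$(H_3)$, let $g$ be a quadric function, and let $\beta_k=(k+1)^{-\nu}$ with $0<\nu<1/2$. Then $\operatorname{Gap}(x_k)\to0$ along a set $J$ of indices of density one. Moreover:*

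(a) *If $C$ is compact, then $\operatorname{dist}(x_k,VI(C,T))\to0$ along $J$.*

(b) *If $T$ is continuous on $E$ and $\|T(\cdot)\|$ is weakly sequentially lower semicontinuous, then every weak cluster point of $\{x_k\}_{k\in J}$ lies in $VI(C,T)$.*

*Proof.* A nonnegative sequence whose Cesàro means tend to zero tends to zero along a set of density one. So $J$ exists by (3.8). Part (a) follows from continuity of the gap function.

For (b) we use a standard argument (compare [11]). Let $z_i\rightharpoonup\bar x$ be a subsequence of $\{x_k\}_{k\in J}$. If $\liminf\|Tz_i\|=0$, then $T\bar x=0$. Otherwise there are $c>0$ and unit vectors $v_i$ with $\langle Tz_i,v_i\rangle\ge c$ for large $i$. Given $z\in C$, put

$$w_i=z+\big(c^{-1}\operatorname{Gap}(z_i)+1/i\big)v_i.$$

Then $\langle Tz_i,w_i-z_i\rangle>0$, and so $\langle Tw_i,w_i-z_i\rangle\ge0$. Since $w_i\to z$ in norm, we get $\langle Tz,z-\bar x\rangle\ge0$. Hence $\bar x\in DVI(C,T)\subset VI(C,T)$. $\square$

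## 4. APPLICATIONS

**4.1. Mirror-prox and proximal point methods.** With $\beta_k\in(0,1]$, the mirror-prox method is

$$y_k=Q_C(x_k,\beta_kTx_k),\qquad x_{k+1}=Q_C(x_k,\beta_kTy_k).\tag{4.1}$$

A *Bregman proximal sequence* is any sequence in $C$ satisfying

$$x_{k+1}=Q_C(x_k,\beta_kTx_{k+1}).\tag{4.2}$$

**Corollary 4.1.** *Theorems 3.5, 3.8 and 3.9 hold, under the same hypotheses, with (4.1) in place of Algorithm 3.1.*

*Proof.* Put $d_k=y_k$. For Theorem 3.5, adding the two optimality conditions (2.2) gives $\|x_{k+1}-y_k\|\le e_k:=\beta_k\omega_k/(2\mu)$. So (3.9) holds, and (3.10) is unchanged. For $z\in C\cap H(y_k)$, the same two conditions give

$$
\begin{aligned}
\langle\nabla g(x_k)-\nabla g(x_{k+1}),z-x_{k+1}\rangle&\le\beta_k\langle Ty_k,y_k-x_{k+1}\rangle\\
&\le\big(\beta_k\omega_k+L\|x_k-y_k\|\big)e_k\\
&\le\big(2\mu e_k+Ls_k+Le_k\big)e_k.
\end{aligned}
$$

Thus Lemma 3.4 applies with $\varepsilon=(1+2\mu+L)\max_{p\le k<q}e_k$, and (3.7) follows.

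For Theorem 3.8, (2.3) and (3.15) place $y_k$ and $x_{k+1}$ within distance $\kappa$ of $x_k$ in the planar problem. If $x_{k+1}\in\operatorname{int}C$, then $\nabla g(x_{k+1})=\nabla g(x_k)-\beta_k\tau T_0y_k$. So Lemma 3.7(b) applies. Theorem 3.9 follows as before. $\square$

**Corollary 4.2.** *Assume $(H_1)$, $(H_2)$ and $\dim E\ge2$. If $g$ is a quadric function, $C$ is admissible and $T$ is quasimonotone, then every Bregman proximal sequence satisfies*

$$\sum_{k=0}^\infty\beta_k^2\operatorname{Gap}(x_{k+1})^2\le K,$$

*where $K$ depends only on $g$ and $C$. If $g$ is not a quadric function, then for the problem of Theorem 3.8 every Bregman proximal sequence starting in $\Omega$ stays in $\Omega$.*

*Proof.* Put $d_k=x_{k+1}$. In the first case, (2.2) shows that Lemma 3.4 applies with $\varepsilon=0$, and that $\beta_k\operatorname{Gap}(x_{k+1})\le Ls_k\operatorname{diam}C$. In the second case, (2.3), (3.15) and Lemma 3.7(b) apply as in Corollary 4.1. $\square$

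**4.2. Zheng's method and split equality problems.** We can now answer the question left open in [12].

**Corollary 4.3.** *Assume $(H_1)$ and $(H_2)$, and let $g$ be strongly coercive. Suppose that $\dim E\ge3$, or that $\dim E=2$ and $g$ is not a polynomial of degree two. Then there are a compact convex set $C$, a Lipschitz quasimonotone mapping $T$ with $VI(C,T)\ne\emptyset$, and a point $x_0\in C$ with the following property. For all $\gamma,\sigma\in(0,1)$, the sequence generated by Algorithm 3.1 with $\beta_k=1$ has no weak cluster point in $VI(C,T)$.*

*Proof.* If $g$ is not a polynomial of degree two, use Corollary 3.10(a) and Theorem 3.8. Otherwise, there is a linear injection $\iota:\mathbb R^3\to E$ with $D(\iota x,\iota y)=\frac12|x-y|^2$. Transfer Example 5.2 below to $E$ as in (3.16), with $\tau=1$. $\square$

Consider the split equality algorithm [12, Algorithm 3.1] with both linear operators equal to zero and $x_0\in C$. Its first component is an iteration covered by Theorem 3.8. Hence, for every Bregman function allowed in [12] that is not a polynomial of degree two, the assumption of a dual solution made there cannot be weakened to solvability of the split equality problem.

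## 5. EXAMPLES

**Example 5.1.** In a Hilbert space, the functions

$$\tfrac12\|x\|^2,\qquad\sqrt{1+\|x\|^2},\qquad-\sqrt{1-\|x\|^2}\quad(\|x\|<1)$$

are quadric functions satisfying $(H_1)$ and $(H_2)$. Theorem 3.5 applies to all three.

The entropies $\sum x_i\log x_i$ and $-\sum\log x_i$ on the open positive orthant of $\mathbb R^n$, $n\ge2$, are not quadric functions. Otherwise, by Lemma 3.2, their restrictions to lines parallel to a coordinate axis would be algebraic. By Corollary 3.10(a), neither are the functions $\|x\|_p^s$, $s>1$, on $\ell_p$ or $L_p$ spaces of dimension at least two, with $1<p<\infty$ and $p\ne2$. Theorem 3.8 applies to all of these, since it does not require $(H_2)$.

**Example 5.2.** With $\beta_k=1$, the method can cycle even for $g=\frac12|\cdot|^2$. In $\mathbb R^3$, let $p_0,p_1,p_2$ be the standard basis, and let

$$q_0=(2,3,0),\qquad q_1=(0,2,3),\qquad q_2=(3,0,2),$$

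with indices taken modulo $3$. Assign the vectors $t(p_i)=p_i-q_i$ and $t(q_i)=5(p_i-p_{i+1})$. Then

$$\langle t(p_0),p_1-p_0\rangle=-2,\qquad\langle t(q_0),q_1-q_0\rangle=-5,$$

and $\langle t(p_0),q_j-p_0\rangle$ equals $-10,-5,-2$ for $j=0,1,2$. By cyclic symmetry, any two of the six points can be ordered as $(u,v)$ so that $\langle t(u),v-u\rangle<0$.

Choose disjoint balls about the six points, so small that $\langle t(u),v'-u'\rangle<0$ for each such ordered pair and all $u',v'$ in the respective balls. Let $T=\sum_u\chi_u\,t(u)$, where $\chi_u\ge0$ is smooth, is supported in the ball about $u$, and satisfies $\chi_u(u)=1$. The criterion of Remark 1.1 holds for points in different balls by this choice. It holds within one ball because $T$ has a fixed direction there, and it holds trivially if $T$ vanishes at one of the points. So $T$ is quasimonotone.

Let $C=\{|x|\le5\}$. It contains zeros of $T$, so $VI(C,T)\ne\emptyset$. From $x_0=p_0$ we get $y_0=q_0$. The left side of (3.1) at $m=0$ is $10-10=0$, so $d_0=q_0$. The set $H(q_0)$ is $\{z:z_1-z_2\le-1\}$, and the projection of $p_0$ onto it is $p_1$. By symmetry, $x_k=p_k$ for all $k$. None of these points is a solution.

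**Example 5.3.** The conclusion of Theorem 3.5 cannot be improved to convergence of the whole sequence, even when a dual solution exists. In $\mathbb R^2$, let $g=\frac12|\cdot|^2$, let $\mathcal J$ be the rotation by $\pi/2$, and put

$$C=\{|x|\le2\},\qquad Tx=\max\{|x|-1,0\}\,\mathcal Jx.$$

As a nonnegative multiple of a monotone mapping, $T$ is quasimonotone. Also $0\in DVI(C,T)$. Let $|x_0|=3/2$ and $\sum\beta_k=\infty$, and put $a_k=|x_k|-1$.

Suppose that $0<a_k\le1/2$. Then $y_k=x_k-\beta_ka_k\mathcal Jx_k$, and

$$\langle Tx_k-Ty_k,x_k-y_k\rangle=\beta_ka_k|x_k|^2\big(|x_k|-|y_k|\big)\le0.$$

So $d_k=y_k$ and $x_{k+1}=y_k/(1+\beta_k^2a_k^2)$. It follows that $a_k-\beta_k^2a_k^2\le a_{k+1}\le a_k$. Hence $0<a_{k+1}\le1/2$ and $1/a_{k+1}\le1/a_k+2\beta_k$. By induction,

$$a_k\ge\frac1{2\big(1+\sum_{j<k}\beta_j\big)},$$

and therefore $\sum\beta_ka_k=\infty$. Step $k$ turns the iterate clockwise by the angle $\arctan(\beta_ka_k)$, and $|x_k|>1$. So the sequence winds around the unit disc infinitely often and does not converge.

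With $\beta_k=1$, zero linear operators and a trivial second problem, this example satisfies the hypotheses of [12, Theorem 3.11]. The convergence of the whole sequence asserted there therefore needs a further assumption. Its proof applies the descent inequality at cluster points, which need not be dual solutions.

## 6. CONCLUSIONS

Under $(H_1)$ and $(H_2)$, in dimension at least two, the double projection and mirror-prox methods with steps in $(0,1]$ can make the gap arbitrarily small on all problems satisfying $(H_3)$ exactly when the graph of the Bregman function lies on a quadric. Among strongly coercive functions, only the quadratic ones qualify. For these methods, the assumption of a dual solution can thus be dropped in Hilbert spaces, at the price of decreasing steps and convergence of the gap in mean square. It cannot be dropped in any space that is not isomorphic to a Hilbert space.

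Our positive results concern a single variational inequality on a bounded set. We do not claim them for coupled split equality problems, and we do not claim that the rate $O(N^{-1/4})$ is optimal.
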